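# A Conditionally Optimal Polynomial-Time Algorithm for Online Client Selection under Stragglers and a Budget

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An epoch of synchronous federated learning lasts as long as its slowest client. We study a server that repeatedly rents $n$ of $M$ clients within a budget, before seeing their latencies. The latencies may be arbitrarily correlated and may change arbitrarily over time. Replacing the slowest latency by the sum of latencies, as earlier work does, can lose a factor $\Omega(M)$. We design FedPool, a polynomial-time online algorithm for the true objective. For every fixed $\varepsilon>0$, its expected completion time on any interval is at most $O(M^{1/4+\varepsilon})$ times that of the best fixed feasible selection, plus $\mathrm{poly}(M)\log T$ for horizon $T$. It never violates the quorum or the budget. The same ratio holds, with sublinear additive loss and sublinear overspending, when only the selected clients are observed. Under the Hypergraph Dense versus Random conjecture, the exponent $1/4$ cannot be improved. In particular, the best known offline exponent for Minimum $k$-Union is attainable online.

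**KEYWORDS:** federated learning, client selection, approximate regret, Minimum $k$-Union

## 1 INTRODUCTION

In federated learning (FL), a server repeatedly selects a cohort of clients, waits for their updates, and aggregates them. Su et al. [1] formulate client selection as minimizing the accumulated latency of the slowest selected client, subject to a minimum cohort size and a rental budget. Each decision precedes the latencies it depends on. They ask how well this problem can be solved by an efficient online algorithm.

There are three obstacles. *First*, a maximum is not determined by per-client averages. A good cohort consists of clients that are slow at the same times, and finding one is hard even offline. *Second*, the standard conversion of offline approximations into online algorithms needs a linear loss [2]. A cohort that is approximately optimal for the past need not even intersect the cohort that is good throughout. *Third*, rounding must keep correlated clients together while meeting the quorum and the budget exactly.

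The FedL algorithm of [1] avoids the first two obstacles by optimizing the sum of the selected latencies. Sublinear regret for this sum can force a completion time $\Omega(M)$ times the optimum (Sec. 6). Methods for general submodular costs face a barrier near $\sqrt M$ [3].

We address the maximum directly. Let
$$\Lambda=M^{\gamma(1-\gamma)}\le M^{1/4},\qquad \gamma=\min\{1/2,\log_M n\}.$$
Our contributions are the following.

- We give a polynomial-time algorithm with ratio $O(\Lambda M^\varepsilon)$ and additive term $O(M^5\log T)$ on every time interval. Every cohort it selects is feasible (Theorem 1).
- We keep this ratio when the server observes only the clients it selects (Theorem 2).
- We show that ratio $M^{1/4-\varepsilon}$ would refute the Hypergraph Dense versus Random conjecture (Theorem 4).

The main idea is to learn sets that overlap the optimal cohort. Such an overlap remains valid when the latencies change. We prove that each failure of the learner produces a better overlap, so only polynomially many failures occur over any horizon.

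**Roadmap.** Sec. 2 discusses earlier work and Sec. 3 states the problem. Sec. 4 presents FedPool, Sec. 5 analyzes it, and Sec. 6 gives the lower bounds. Longer proofs are in the appendices.

## 2 RELATED WORK

**FL Client Selection.** Nishio and Yonetani [4] select clients using resource information reported in advance. Xia et al. [5] use stochastic bandit methods. Su et al. [1] allow unpredictable inputs and combine primal–dual learning with dependent rounding.

**Online Min–Max and Submodular Optimization.** Hazan and Kale [6] obtain sublinear regret for unconstrained submodular minimization through the Lovász extension. Jegelka and Bilmes [7] study approximate regret under combinatorial constraints. With a cardinality lower bound and only a submodular value oracle, ratio $o(\sqrt{M/\log M})$ is impossible in polynomial time, even offline [3]. Bampis et al. [8] prove hardness for online min–max problems and obtain ratio 2 for min–max vertex cover. They identify approximate regret for nonlinear objectives as an open direction.

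**Minimum $k$-Union.** Without prices, our offline problem is weighted Minimum $k$-Union. Chlamtáč, Dinitz and Makarychev [9] give an $O(M^{1/4+\varepsilon})$-approximation and a matching conditional lower bound, using the log-density method of Bhaskara et al. [10]. Our "hair" and "backbone" steps come from these papers. Paying separately for high-degree elements, and pruning the optimum in the analysis, also come from [9].

**Comparison with Related Work.** To our knowledge, no online ratio polynomially below $\sqrt M$ was known for general $n$. The method of [9] performs all its steps on one known instance. Here each step sees a different instance, available only through gradient statistics chosen in advance. Our upper bounds do not invoke the approximation theorem of [9]. We use standard tools for entropic learning [11], learning over paths [12], tracking [13], and blockwise exploration [14].

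## 3 SYSTEM MODEL AND PROBLEM FORMULATION

### 3.1 System Model

There are clients $[M]=\{1,\dots,M\}$ and $T\ge2$ epochs. The clients have known integer prices $c_1\le\dots\le c_M$, with $c_1\ge c_0:=0$. A cohort $S$ is *feasible* if $|S|=n$ and $\sum_{u\in S}c_u\le b$. We assume that $n\ge2$ and that $[n]$ is feasible. For a long-term budget $C$, take $b=\lfloor C/T\rfloor$. The feasible cohorts are then exactly those affordable for all $T$ epochs.

### 3.2 Latency

Client $u$ has latency $d_{t,u}\in[0,1]$ in epoch $t$, and an unavailable client has the timeout value 1. The sequence is arbitrary and fixed in advance. For a set $A$ and an interval $J$ of epochs, write
$$d_t(A)=\max_{u\in A}d_{t,u},\qquad d_J(A)=\sum_{t\in J}d_t(A),\qquad d_t(\emptyset)=0.$$
The number of training iterations is included in $d_t$. We do not treat the iteration control, model-convergence constraints or time-varying prices of [1].

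### 3.3 Problem Formulation

The server chooses $S_t$ before seeing $d_t$ and minimizes $\mathbb E\sum_t d_t(S_t)$. Under *full feedback*, which the gradient step of FedL uses, it then observes all of $d_t$. Under *partial feedback*, it observes only $(d_{t,u})_{u\in S_t}$. We seek the smallest ratio to the best feasible cohort that is achievable in polynomial time, with an additive term polynomial in $M$ and sublinear in $T$.

## 4 THE FEDPOOL ALGORITHM

### 4.1 Algorithmic Overview

- *Learning stage.* FedPool keeps a catalogue of client sets and runs small learners, called modules, on them. The statistics of these modules generate further sets.
- *Decision stage.* Modules are combined into plans that always produce a feasible cohort. Exponential weights selects a plan.

### 4.2 Problem Reformulation

Fix an integer $L=\max\{13,\lceil12/\varepsilon\rceil\}$ and put
$$\Gamma=L+4,\qquad q=64(6\Gamma)^L\lceil M^{1/L}\rceil,\qquad \alpha=\Lambda q^{10}.$$
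Constants in $O(\cdot)$ may depend on $L$, except in exponents. For $1\le x\le n$ and $\kappa=\log_Mx$,
$$x^{1-\kappa}=(M/x)^\kappa=M^{\kappa(1-\kappa)}\le\Lambda.\tag{1}$$

**Events.** The *events* of epoch $t$ are the nonempty sets $B=\{u:d_{t,u}>\theta\}$ for $\theta\in[0,1]$. The weight $w_B$ is the length of the set of thresholds producing $B$. An epoch has total weight at most 1, and $d_t(A)$ is the weight of its events that meet $A$. These are the only properties of $d_t$ used in the analysis. Events of different epochs are treated as distinct.

Given a vector $y$ on a set $P$, the *leader* of $B$ in $P$ is the client of $B\cap P$ with the largest coordinate. Ties are broken by index.

**Entropic learner.** Consider $N$ nonnegative coordinates, each belonging to a client. Require each client's coordinates to sum to at most 1, and all coordinates to sum to an integer $m$, the *mass*. Start at the relative-entropy projection of the uniform vector of mass $m$. On receiving $z_t\in[0,1]^N$, multiply $y_t$ coordinatewise by $e^{-z_t}$ and project again. As in [11], every feasible $y^*$ satisfies, at all times,
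$$\sum_t\langle z_t,y_t\rangle\le2\sum_t\langle z_t,y^*\rangle+2m\ln N.\tag{2}$$
Indeed, the unnormalized relative entropy from $y^*$ starts at most at $m\ln N$. Each update lowers it by at least $\frac12\langle z_t,y_t\rangle-\langle z_t,y^*\rangle$.

### 4.3 Online Learning Algorithm

Modules use statistics $g_t,h_t\in[0,1]$, defined below. To cover both feedback models, we allow any estimates in $[0,1]$ satisfying
$$g_t\le\hat g_t\le g_t+\xi,\qquad h_t-\xi\le\hat h_t\le h_t,\qquad \xi=1/(M^2T).\tag{3}$$
Under full feedback we use exact values. Symbols without the subscript $t$ denote sums since the module's launch. Their errors are at most $M^{-2}$.

**Module $\mathrm{Keep}(H,D)$.** Here $|H|\le10n$ and $D\in\{0,\dots,|H|\}$. Split the ground set $H$ into at most ten parts of size at most $n$. Run the entropic learner with one coordinate per client and mass $|H|-D$. Let $g_t(u)$ be the weight of the epoch-$t$ events that $u$ leads in its part under $y_t$. The loss vector is $\hat g_t$.

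**Module $\mathrm{Pool}(R,K,j,F)$.** The ground set $R$ is nonempty, $K\in[n]$, $j\in\{0,\dots,L\}$, and $F\le2T$ belongs to $\{1,2,4,\dots\}$. Put
$$k=\lceil K/4\rceil,\qquad x=x_j=\lceil k^{j/L}\rceil,\qquad r=\alpha F/k.$$
The *pools* are the singletons of $R$, together with the subsets of $R$ of size at most $k$ listed in the catalogue at launch. The learner has a coordinate $(P,u)$ for each pool $P$ and each $u\in P$. Its mass is $\min\{8K,|R|\}$. Leaders in $P$ are determined by $y_t(P,\cdot)$.

A client is *active* while $\hat g(\{u\},u)<\alpha F/x$, and *retired* afterwards. Let $R_t$ be the active set at the start of epoch $t$. For an event $B$ of that epoch, define
$$\beta=\frac{|B\cap R_t|}{|R|},\qquad \chi_B=\frac1x\sum_{i=0}^{x-1}(1-\beta)^i,\qquad a_B(u)=\chi_B\,\mathbf 1[u\in B\cap R_t].$$
The factor $\chi_B$ discounts events containing many active clients. Since $x\beta\chi_B=1-(1-\beta)^x$ and $\chi_B\ge(1-\beta)^x$,
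$$1-\chi_B\le\frac{x}{|R|}\sum_{u\in R}a_B(u)\le1.\tag{4}$$
Summing over the epoch-$t$ events that $u$ leads in $P$, put
$$g_t(P,u)=\sum_Bw_Ba_B(u),\qquad h_t(P,u,v)=\sum_Bw_Ba_B(u)a_B(v)\quad(v\in R).$$
For $u\in R_t$, the loss is $z_t(P,u)=\hat g_t(P,u)$. For $u\notin R_t$, set $z_t(P,u)=1$ and $\hat g_t(P,u)=0$.

An active client $u$ is *fast* if $\hat g(P,u)<r$ for some pool $P\ni u$, and *slow* otherwise. Let $W$ be the set of fast clients. Finally, define
$$\varphi_P(v)=\min\Big\{1,\sum_{u\in P:\ \hat g(P,u)\ge r}\frac{\hat h(P,u,v)}{\hat g(P,u)}\Big\}.$$
Its *level sets* are $\{v\in R:\varphi_P(v)\ge\theta\}$ for $0<\theta\le1$.

**Catalogue.** A *range* is a set of consecutive clients $I=(p,p']$, where $0\le p<p'\le M$. An *entry* is a pair $(R,Z)$ with $Z\subseteq R$, together with a depth. Its set $Z$ is *listed*.

Start with $(\emptyset,\emptyset)$ at depth 0. Before each epoch, close the catalogue under the following rules, up to depth $L(\Gamma+3)$. An entry $(R,Z)$ has these children, one level deeper:

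- **(C1)** $(Z,Z)$, and $(I\setminus Z,I\setminus Z)$ for every range $I$.
- **(C2)** $(R,Z')$, where $Z'$ comes from a running Pool module with ground set $R$ or $Z$. It may be a level set of $\varphi_P$, where the pool $P$ is $Z$ or a singleton. It may also be a *chunk* of $W$, obtained by cutting $W$ in index order into sets of size $k$, the last possibly smaller.
- **(C3)** $(H,H)$, where either $H=(I\setminus Z)\cup W$ for a range $I$ and a running Pool module on $Z$, or $H=\{u\in Z:\hat g(u)\le\theta\}$ for a running Keep module on $Z$ and some $\theta$.

In every epoch we launch a fresh copy of every module whose ground set is listed. Over the whole horizon, an entry has $(L+1)(MT)^{O(1)}$ children. Hence the numbers of entries, modules and statistics are
$$O\big((MT)^{O(L^2)}\big).\tag{5}$$

### 4.4 Online Rounding Algorithm

A module outputs a set of clients. Its *yield* is a guaranteed lower bound on the size of that set. Its *charge* $\ell_t$ bounds the set's expected latency. Lemma 1 verifies both claims.

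$\mathrm{Keep}(H,D)$ outputs $\{u:y_t(u)\ge1/(20q)\}$. Its yield and charge are
$$\big(|H|-\lfloor D(1+\tfrac1{10q})\rfloor\big)^+,\qquad \ell_t=20q\langle\hat g_t,y_t\rangle.$$

$\mathrm{Pool}(R,K,j,F)$ is used for output only if $|R|\ge8K$. It draws independent uniform thresholds $\theta_P\in(0,1]$ and forms $\bigcup_P\{u\in P:y_t(P,u)\ge\theta_P\}$. It repeats until this set has at least $2K$ clients. Its yield is $2K$ and its charge is
$$\ell_t=\frac x{|R|}\sum_{u\in R}\hat g_t(\{u\},u)+14\langle z_t,y_t\rangle.$$

**Plans.** A *supplier* for a range $I$ is a module $\mathrm{Keep}(H,D)$ with $H\subseteq I$, alone or with one Pool module satisfying $R\subseteq I\setminus H$ and $|R|\ge8K$. Their yields and charges add. A *link* consists of a range $I$, a supplier for $I$, and a *guide* $\mathrm{Keep}(H',D')$ with $H'\subseteq I$.

A *plan* is a sequence of links whose consecutive ranges partition $[M]$ and whose modules share a launch epoch. Its charge is the sum of the charges of its suppliers and guides. For the link on $(p,p']$, let $m_p$ be the total yield of the earlier suppliers, and put
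$$\psi(i)=m_p+|H'\cap[i]|-2D'\qquad(p\le i<p').$$
The plan is *valid* if its suppliers have total yield at least $n$ and
$$\sum_{i=0}^{M-1}(c_{i+1}-c_i)(n-\psi(i))^+\le b.\tag{6}$$
A valid plan always exists: use $\mathrm{Keep}([n],0)$ as supplier and guide on $(0,n]$, and $\mathrm{Keep}(\emptyset,0)$ on the rest.

**Algorithm 1 (FedPool).** In epoch $t$:

1. Close the catalogue and launch the new modules.
2. Let $\mu_t^{\rm new}$ be uniform on the valid plans launched now. Set $\mu_1=\mu_1^{\rm new}$. For $t>1$, set $\mu_t=\frac1T\mu_t^{\rm new}+(1-\frac1T)\tilde\mu_{t-1}$.
3. Draw a plan from $\mu_t$. Let $S_t$ be the $n$ lowest-index clients in the union of its modules' outputs.
4. Compute all charges, update all modules, and set $\tilde\mu_t\propto\mu_te^{-\ell_t}$.

## 5 THEORETICAL ANALYSIS

*First*, Lemma 1 reduces the analysis to finding a plan of small charge. *Second*, Lemmas 2 and 3 bound how often the catalogue can be inadequate. *Third*, Lemmas 4 and 5 obtain the exact quorum and budget. *Last*, we derive the main theorems. A module *on $J$* is launched in the first epoch of $J$ and examined after its last epoch.

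**Lemma 1.** Every $S_t$ is feasible. For every valid plan on $J$, with charges $\ell_t$,
$$\mathbb E\sum_{t\in J}d_t(S_t)\le2\sum_{t\in J}\ell_t+O(M\log(MT)).$$

*Proof.* See Appendix A. □

If many clients have large gradients but small joint latency, they must share events. The next lemma extracts a set that contains many of them.

**Lemma 2.** Consider $\mathrm{Pool}(R,K,j,F)$ on $J$. Let $\rho\ge r$ and $\emptyset\ne G\subseteq R$, with $d_J(G)\le F$. There is $G^\circ\subseteq G$ with $|G^\circ|\ge|G|/2$ and the following property. Let $P$ be a pool, and let $\emptyset\ne U\subseteq P\cap G^\circ$ satisfy $\hat g(P,u)\ge\rho$ for all $u\in U$. Then, for every $\kappa\in[0,1]$, some nonempty level set $Z'$ of $\varphi_P$ satisfies
$$\frac{|Z'\cap G|}{|Z'|^\kappa}\ge\frac{\rho|G||U|}{64F}\Big(\frac{x_j}{|R||P|}\Big)^\kappa.\tag{7}$$

*Proof.* See Appendix B. □

Fix $K\in[n]$ and sets $\emptyset\ne S'\subseteq V$ with $|S'|\le K$. A *challenge* is an interval $J$ with an allowed value $F\ge d_J(S')$, such that every $\mathrm{Pool}(R,K,j,F)$ on $J$ with $R\subseteq V$ has fewer than $8K$ fast clients.

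**Lemma 3.** Suppose $(V,V)$ is catalogued at depth at most $3L$. In any family of disjoint later challenges, at most $qK$ leave more than $K/q$ clients of $S'$ outside the fast set of $\mathrm{Pool}(V,K,0,F)$.

*Proof.* See Appendix C. □

Now fix a feasible $S$. Write $S_I=S\cap I$, and let $F(J)$ be the least power of two that is at least $\max\{1,d_J(S)\}$. Put
$$\Xi(J)=C_L\big(\alpha F(J)+qM\log(MT)\big)$$
for a sufficiently large constant $C_L$. A range $I$ is *served* on $J$ if there are $K\in\{0,\dots,n\}$ and $H\subseteq I$, listed at the start of $J$, such that:

- $|H\setminus S|\le9K$ and $|S_I\setminus H|\le K$;
- some supplier for $I$ on $J$ has yield at least $|S_I|+K/q$ and total charge at most $\Xi(J)$.

Thus the supplier has a surplus proportional to the error allowed in locating $S_I$.

**Lemma 4.** Any family of disjoint time intervals contains only $O(qn)$ on which a given range is not served.

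**Lemma 5.** If every range is served on $J$, some valid plan on $J$ has total charge $O(q\log M)\,\Xi(J)$.

*Proofs.* See Appendix D. □

**Theorem 1.** Under full feedback, FedPool always selects a feasible cohort. For every interval $J\subseteq[T]$ and every feasible $S$,
$$\mathbb E\sum_{t\in J}d_t(S_t)\le O(\Lambda M^\varepsilon)\,d_J(S)+O(M^5\log T).$$

*Proof.* Repeatedly cut from the front of $J$ the shortest interval on which some range is not served. There are at most $M^2$ ranges, so Lemma 4 allows $O(qM^3)$ cuts. Discard the last epoch of each cut interval, at cost at most 1 each. Every range is served on each remaining nonempty interval $J'$, including the final uncut one.

Apply Lemmas 1 and 5 to each $J'$, and use $F(J')\le2d_{J'}(S)+1$. The total is at most
$$O(\alpha q\log M)\,d_J(S)+O(q^2M^3\log M)\big(\alpha+qM\log(MT)\big).$$
Since $q=O(M^{1/L})$, the first coefficient is $O(\Lambda M^{12/L})$. Since $L\ge13$, the second term is $O(M^5\log T)$. □

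**Corollary 1.** For any feasible sequence $S_1^*,\dots,S_T^*$ with $\Delta$ changes,
$$\mathbb E\sum_td_t(S_t)\le O(\Lambda M^\varepsilon)\sum_td_t(S_t^*)+O\big((\Delta+1)M^5\log T\big).$$

*Proof.* Apply Theorem 1 between consecutive changes. □

**Theorem 2.** Under partial feedback, a variant of FedPool always selects $n$ clients and satisfies, for some $\delta=\Theta(L^{-2})$ and every feasible $S$,
$$\mathbb E\sum_td_t(S_t)\le O(\Lambda M^\varepsilon)\,d_{[T]}(S)+O(M^6T^{1-\delta}).$$
The expected number of epochs in which it exceeds the budget is $O(MT^{1-\delta})$.

*Proof.* See Appendix E. □

**Theorem 3.** Both algorithms use $O\big((b+1)(MT)^{O(L^2)}\big)$ expected operations per epoch, counting real arithmetic and exponentiation at unit cost.

*Proof.* Bound (5) counts the modules and statistics. Each entropic projection rescales the client totals and caps them at 1, which requires only sorting. Rejection sampling succeeds with probability at least $1/14$ per attempt (Appendix A).

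For a fixed launch epoch, valid plans are paths in an acyclic multigraph. Its nodes record $p$, $m_p$, and the partial sum in (6), an integer between 0 and $b$. A plan's weight is a product over its links, times a factor depending on the launch epoch. Dynamic programming therefore normalizes and samples $\mu_t$. □

For large or real prices, rounding down to multiples of $\sigma b/n$ replaces $b$ by $n/\sigma$ in the running time. The ratio is unchanged, and spending can rise to $(1+\sigma)b$.

## 6 PERFORMANCE EVALUATION

Our evaluation is analytical. We compare Theorem 1 with the sum surrogate and then with all efficient algorithms.

### 6.1 The Sum Surrogate

Take $M=2n$, $n\ge3$, and zero prices. Each client in the first half always has latency $2/n$. In the second half, one uniformly random client has latency 1 in each epoch and the others have latency 0.

A cohort with $i$ clients from the first half has expected latency sum $1+i/n$ and expected maximum at least $1-i/n$. Sublinear regret for the sum thus forces $\mathbb E\sum_ti_t/n=o(T)$, and hence completion time $T-o(T)$. The first half needs only $2T/n$. The ratio tends to $M/4$.

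### 6.2 Optimality of the Exponent

Minimum $k$-Union asks for a prescribed number of sets, out of $M$, with smallest union. The Hypergraph Dense versus Random conjecture [9, Conjecture 1.5] asserts hardness of distinguishing a random uniform hypergraph from one containing a subhypergraph of slightly smaller log-density. By [9, Sec. 1.3], it excludes a polynomial-time $O(M^{1/4-\varepsilon})$-approximation for every fixed $\varepsilon>0$. We take the conjecture to cover randomized algorithms. The following reduction is of the type used in [8].

**Theorem 4.** Under this conjecture, no polynomial-time online algorithm has ratio $O(M^{1/4-\varepsilon})$ and additive term $\mathrm{poly}(M)T^{1-\delta}$ for fixed $\varepsilon\in(0,1/4)$ and $\delta>0$. This holds even with full feedback and zero prices.

*Proof.* Suppose ratio $\lambda$ is achievable. Consider choosing $n$ of the sets $A_1,\dots,A_M\subseteq[N]$, with optimum $\mathrm{OPT}\ge1$. The cases $\mathrm{OPT}=0$ and $n=1$ are trivial.

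In each epoch draw a fresh uniform element of $[N]$, and let $d_{t,u}$ indicate whether it lies in $A_u$. Then $\mathbb Ed_t(S_t)=\mathbb E|\bigcup_{u\in S_t}A_u|/N$. Choose a polynomial $T$ for which the additive term is at most $T/N$. The best selected cohort has expected union size at most $\lambda\,\mathrm{OPT}+1$. Markov's inequality and repetition give an $O(\lambda)$-approximation with high probability. □

## 7 CONCLUSION

Online client selection with the true straggler latency admits ratio $O(M^{1/4+\varepsilon})$ in polynomial time, with an exact quorum and budget. The ratio survives partial feedback. These upper bounds are unconditional, while optimality of the exponent rests on the conjecture in Sec. 6.2. The polynomials are large, so FedPool settles a complexity question and is not yet a practical scheduler. Time-varying prices and joint iteration control remain open.

## Appendix A

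*Proof of Lemma 1.*

**Keep.** We have $\sum_u(1-y_t(u))=D$, and each omitted client contributes more than $1-1/(20q)$. So at most $D(1+\frac1{10q})\le2D$ clients are omitted. An event meeting the output has, in some part, a leader with coordinate at least $1/(20q)$. Thus the output's latency is at most its charge.

**Pool.** Put $m=8K$. Let $A_P$ be the threshold set of pool $P$ in one attempt, and let $A=\bigcup_PA_P$. Each client's coordinates sum to at most 1, so $\mathbb E|A|\ge(1-1/e)m$. By independence,
$$\mathbb E|A|^2\le m^2+\sum_P\mathbb E|A_P|^2\le m^2+km\le2m^2.$$
Cauchy–Schwarz gives $\Pr(|A|\ge m/4)\ge(3/4-1/e)^2/2>1/14$. An event $B$ therefore meets the accepted output with probability at most
$$(1-\chi_B)+14\chi_B\sum_{P:\,P\cap B\ne\emptyset}\ \max_{u\in P\cap B}y_t(P,u).$$
Multiply by $w_B$ and sum. By (4), the first terms total at most $\frac x{|R|}\sum_u\hat g_t(\{u\},u)$. The second terms total at most $14\langle z_t,y_t\rangle$.

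**Feasibility.** Let $A$ be the union of a valid plan's outputs. Then $|A|\ge n$ and $|A\cap[i]|\ge\psi(i)$. The first $n$ clients of $A$ cost
$$\sum_{i=0}^{M-1}(c_{i+1}-c_i)(n-|A\cap[i]|)^+,\tag{8}$$
which is at most $b$ by (6).

**Plan selection.** Put $\Omega_t=\mathbb E_{\mu_t}e^{-\ell_t}$. Since $d_t$ is monotone, subadditive and at most 1,
$$\mathbb Ed_t(S_t)\le\mathbb E_{\mu_t}\min\{1,\ell_t\}\le2(1-\Omega_t)\le-2\ln\Omega_t.$$
Suppose $N$ valid plans are launched at the start of $J$. The given plan's posterior weight after $J$ is at most 1, and at least
$$\frac{(1-1/T)^{T-1}}{TN}\prod_{t\in J}\frac{e^{-\ell_t}}{\Omega_t}.$$
Hence $-\sum_{t\in J}\ln\Omega_t\le\sum_{t\in J}\ell_t+\ln(TN)+1$. A plan has at most $M$ links, so (5) gives $\ln N=O(M\log(MT))$. □

## Appendix B

*Proof of Lemma 2.*

**Pruning.** Let $\mathcal E$ be the events of $J$ that meet $G$. Their total weight is at most $F$. For a vector $0\le\nu\le w$ on $\mathcal E$, write $|\nu|=\sum_B\nu_B$ and
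$$\Psi(\nu)=\sum_{v\in G}\min\Big\{1,\frac2\rho\sum_B\nu_Ba_B(v)\Big\}.$$
This function is concave and subadditive. So $\Psi(\nu)-|G||\nu|/(4F)$ is minimized at a vertex $\nu^*$ of the box. This vertex equals $w$ on some $\mathcal E^*\subseteq\mathcal E$ and vanishes elsewhere.

Comparison with $\nu=0$ gives $\Psi(\nu^*)\le|G|/4$. Thus
$$G^\circ=\Big\{u\in G:\sum_{B\in\mathcal E^*}w_Ba_B(u)<\rho/4\Big\}$$
contains at least half of $G$. For every $0\le\nu\le w$ supported on $\mathcal E\setminus\mathcal E^*$, subadditivity and minimality give
$$\Psi(\nu)\ge\Psi(\nu^*+\nu)-\Psi(\nu^*)\ge|G||\nu|/(4F).\tag{9}$$

**Mass on $G$.** Note that $\rho\ge\alpha F/M$. For $u\in U$, (3) gives $g(P,u)\ge\rho/2$ and $\hat g(P,u)\le2g(P,u)$. If $B\notin\mathcal E^*$ has leader $u\in U$ in $P$, set
$$\nu_B=\frac{\rho}{2g(P,u)}\,w_Ba_B(u).$$
Set all other coordinates to zero. An event has at most one leader in $P$, so $\nu$ is well defined, and $\nu\le w$.

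Each $u\in U$ would contribute $\rho/2$ to $|\nu|$ if $\mathcal E^*$ were not excluded. The exclusion removes less than $\rho/4$. So $|\nu|\ge|U|\rho/4$, and (9) implies
$$\sum_{v\in G}\min\Big\{1,\sum_{u\in U}\frac{h(P,u,v)}{g(P,u)}\Big\}\ge\Psi(\nu)\ge\frac{\rho|G||U|}{16F}.$$
For these $u$ we have $\hat h/\hat g\ge h/(2g)-M^{-2}/\rho$. Since $\rho^2\ge64F/M^2$,
$$\sum_{v\in G}\varphi_P(v)\ge|G||U|\Big(\frac\rho{32F}-\frac1{M^2\rho}\Big)\ge\frac{\rho|G||U|}{64F}.\tag{10}$$

**Total mass.** By (3) and (4), $\sum_v\hat h(P,u,v)\le\hat g(P,u)|R|/x_j$. Hence $\sum_v\varphi_P(v)\le|R||P|/x_j$.

Let $Z_\theta$ be the level set at $\theta$, and let $\Phi$ be the largest value of $|Z_\theta\cap G|/|Z_\theta|^\kappa$ over nonempty level sets. Jensen's inequality gives
$$\sum_{v\in G}\varphi_P(v)=\int_0^1|Z_\theta\cap G|\,d\theta\le\Phi\Big(\int_0^1|Z_\theta|\,d\theta\Big)^\kappa\le\Phi\Big(\frac{|R||P|}{x_j}\Big)^\kappa.$$
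Together with (10), this proves (7). □

## Appendix C

*Proof of Lemma 3.* Put $\kappa_j=\log_Mx_j$ and $\eta_j=q^{-1}(6\Gamma)^{-j}$. Then $\eta_j\ge64/q^2$ for all $j\le L$. For $\emptyset\ne Y\subseteq Z$, define
$$\pi_j(Z,Y)=\frac{|Y|}k\Big(\frac M{|Z|}\Big)^{\kappa_j}.$$
This potential is nondecreasing in $j$ and does not depend on the latencies.

**Claim.** Let $0\le j<L$ and $R\subseteq V$, with $(R,R)$ catalogued at depth at most $3L+j\Gamma$. Let $X\subseteq S'\cap R$ satisfy $\pi_j(R,X)\ge1/q$. Consider disjoint later challenges, in each of which at least $\eta_j|X|$ clients of $X$ are slow in $\mathrm{Pool}(R,K,j,F)$. There are at most $(2\Gamma)^{L-j}|X|$ of them.

The claim implies the lemma, with $j=0$, $R=V$ and $X=S'$. At level 0, each $u\in S'$ has $\hat g(\{u\},u)\le F+1<\alpha F$. It therefore stays active, and is slow unless it is fast. If any challenge counted by the lemma exists, then $\pi_0(V,S')=|S'|/k\ge1/q$. Finally, $K/q\ge\eta_0|S'|$ and $(2\Gamma)^L\le q$.

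We prove the claim by downward induction on $j$. Write $\kappa=\kappa_j$.

**Pieces.** Process the challenges in time order. Maintain *pieces* $(Z,Y)$, where $Z\subseteq R$ and $\emptyset\ne Y\subseteq X\cap Z$. The *value* of a piece is $\pi_j(Z,Y)$ if $|Z|>k$, and $q^3\pi_j(Z,Y)$ otherwise. Each piece has an integer *grade*, and we maintain two invariants:

1. A piece of grade $s$ has value at least $q^{s-1}$, and $(R,Z)$ is catalogued at depth at most $3L+j\Gamma+s$.
2. Pieces of the same grade have disjoint sets $Y$.

Start with $(R,X)$ at grade 0. Every value is at most $4Mq^3<q^{L+3}$, so grades lie in $\{0,\dots,\Gamma-1\}$. In particular, the depth cap never blocks an entry used below. Moreover,
$$\sum_{\text{pieces}}|Y|\le\Gamma|X|.\tag{11}$$
The *rank* of $u\in X$ is the highest grade of a piece with $u\in Y$.

**Processing a challenge $(J,F)$.** Among the slow clients of $X$, choose a set $G$ of common rank $s$ with $|G|\ge\eta_j|X|/\Gamma$. Apply Lemma 2 to $G$ in $\mathrm{Pool}(R,K,j,F)$ with $\rho=r$. The sets $Y$ of grade $s$ cover $G^\circ$ and have total size at most $|X|$. So some piece $(Z,Y)$ of grade $s$ satisfies
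$$U:=G^\circ\cap Y,\qquad \frac{|U|}{|Y|}\ge\frac{\eta_j}{2\Gamma}=3\eta_{j+1}.$$

We will either assign the challenge to this piece, or create a piece $(Z',Y')$ with $Y'\subseteq G$ and at least $q$ times its value. The new piece gets grade $s+1$. Rule (C2) catalogues $(R,Z')$ before the next challenge. Every client of $Y'$ had rank $s$, so both invariants persist.

**Case 1: $|Z|\le k$ (backbone step).** The set $Z$ was listed at the start of $J$, so it is a pool. Every $u\in U$ is slow, so $\hat g(Z,u)\ge r$. Use (7) with $P=Z$, and put $Y'=Z'\cap G$. Then
$$\frac{\pi_j(Z',Y')}{\pi_j(Z,Y)}\ge\frac\alpha{64}\cdot\frac{|G|}{|X|}\cdot\frac{|U|}{|Y|}\Big(\frac{x_j}M\Big)^\kappa\pi_j(R,X)\ge\frac{\alpha}{64\Lambda q^5}\ge q^4,$$
using (1). Even if the factor $q^3$ is lost, the value grows by at least $q$.

**Case 2: $|Z|>k$.** Examine $\mathrm{Pool}(Z,K,j+1,F)$ on $J$. Some $U'\subseteq U$ with $|U'|\ge\eta_{j+1}|Y|$ is entirely retired, entirely fast, or entirely slow in this module.

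*(a) Retired (hair step).* Each $u\in U'$ has $\hat g(\{u\},u)\ge\rho:=\alpha F/x_{j+1}\ge r$. Apply Lemma 2 to this module with $U'$ in place of $G$. Take a singleton of $(U')^\circ$ as both the pool and its subset, and put $Y'=Z'\cap U'$. Since $x_{j+1}\le qx_j$, (1) and (7) give
$$\frac{\pi_j(Z',Y')}{\pi_j(Z,Y)}\ge\frac{|U'|}{|Y|}\cdot\frac{\alpha}{64x_{j+1}^{1-\kappa}}\ge\frac{\alpha}{\Lambda q^3}\ge q.$$

*(b) Fast.* Since $J$ is a challenge, the fast set has fewer than $8K\le32k$ clients. It thus has at most 32 chunks. For some chunk $Z'$, the set $Y'=Z'\cap U'$ has at least $|Y|/q^2$ clients. Since $|Z'|\le k<|Z|$, the new value is at least $q^3q^{-2}\pi_j(Z,Y)$.

*(c) Slow.* This is impossible if $j+1=L$. At that level the retirement threshold equals $r$, so every active client is fast. Otherwise, assign the challenge to $(Z,Y)$.

**Counting.** Fix a piece that receives assignments. By (C1), $(Z,Z)$ is catalogued at depth at most $3L+(j+1)\Gamma$ before those challenges begin. Also $\pi_{j+1}(Z,Y)\ge\pi_j(Z,Y)\ge1/q$, because $|Z|>k$. The induction hypothesis bounds its assignments by $(2\Gamma)^{L-j-1}|Y|$.

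By (11), at most $\Gamma|X|$ challenges create pieces. The total number of challenges is therefore at most
$$\Gamma|X|+(2\Gamma)^{L-j-1}\Gamma|X|\le(2\Gamma)^{L-j}|X|.$$
For $j=L-1$ there are no assignments, which gives the base case. □

## Appendix D

Write $F=F(J)$. In any Keep module on $J$, an event has at most ten leaders. Therefore
$$\sum_{u\in S\cap H}\hat g(u)\le10F+1\le11F.\tag{12}$$
By (2), with the indicator of $S\cap H$ as comparator, $\mathrm{Keep}(H,|H\setminus S|)$ has total charge $O(qF+qM\log M)$.

*Proof of Lemma 4.* Fix $I$, and process the intervals on which it is not served in time order. Maintain a listed set $H\subseteq I$ and an integer $K\le n$, in one of two states:

- **A:** $|H\triangle S_I|\le K$.
- **B:** $K\ge1$, $|H\setminus S|\le9K$ and $|S_I\setminus H|\le K/q$.

In both states $|H|\le10n$. Start in state A with $H=\emptyset$ and $K=n$. Once $K=0$, the supplier $\mathrm{Keep}(H,0)$ serves $I$ on every later interval. Write $i=|H\setminus S|$.

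**State A, with $K\ge1$.** Put $V=I\setminus H$ and $S'=S_I\setminus H$. If $|S'|\le K/q$, pass directly to state B. Otherwise, note that (C1) catalogues $(V,V)$.

Suppose some $\mathrm{Pool}(R,K,j,F)$ on $J$ with $R\subseteq V$ has at least $8K$ fast clients. These clients were active throughout $J$. Choose $8K$ of them, and give each unit mass on a pool witnessing that it is fast. This comparator has total loss at most $8Kr\le32\alpha F$. The retirement rule gives $\hat g(\{u\},u)\le\alpha F/x+1$ for every $u$. By (2) and (5), the module's total charge is at most
$$\alpha F+x+14\big(64\alpha F+O(M\log(MT))\big).$$
Together with $\mathrm{Keep}(H,i)$, it forms a supplier of yield at least
$$|H|-2i+2K=|S_I|-|H\triangle S_I|+2K\ge|S_I|+K.$$
This would serve $I$.

Hence every interval processed in this state is a challenge. By Lemma 3, within $qK+1$ of them, $\mathrm{Pool}(V,K,0,F)$ has a fast set $W$ with $|S'\setminus W|\le K/q$ and $|W|<8K$. Rule (C3) lists $H\cup W$. Replace $H$ by this set and pass to state B.

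**State B.** Put $\zeta=\lceil3K/q\rceil$. If $i<\zeta$, let $A=H$. Otherwise, examine $\mathrm{Keep}(H,i-\zeta)$ on the next interval and let
$$A=\{u\in H:\hat g(u)\le11qF/K\}.$$
Rule (C3) lists $A$. By (12), it omits at most $K/q$ clients of $S\cap H$.

Suppose $|A\setminus S|\ge\zeta$. Add $\zeta$ of these clients to $S\cap H$. The resulting comparator has the required mass $|H|-(i-\zeta)$ and loss at most $11F+11qF\zeta/K=O(qF)$. By (2), the module has total charge $O(q^2F+qM\log M)\le\Xi(J)$. Its yield is at least
$$|S\cap H|+\zeta-\frac{9K}{10q}\ge|S_I|+\frac Kq.$$
This would serve $I$.

So in either case $|A\setminus S|\le\zeta-1<3K/q$, and $|A\triangle S_I|\le5K/q$. Return to state A with $(A,\lfloor5K/q\rfloor)$.

Since $5/q<M^{-1/L}$, we reach $K=0$ within $L$ cycles. A cycle adds at most 3 to the depth, so the depth hypothesis of Lemma 3 holds. It uses at most $qn+2$ intervals. The total is $O(qn)$. □

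*Proof of Lemma 5.* For each range $I$, fix witnesses $H_I$, $K_I$ and a supplier showing that it is served. Build the plan from left to right. At position $p$, let $\sigma=m_p-|S\cap[p]|$ be the surplus, which is initially zero.

Let $p'>p$ be the first index with $19K_{(p,p']}>\sigma$, or let $p'=M$ if there is none. Use the supplier of $(p,p']$. For the guide, put $I^-=(p,p'-1]$ and use $\mathrm{Keep}(H_{I^-},|H_{I^-}\setminus S|)$. If $I^-$ is empty, take $H_{I^-}=\emptyset$ and $K_{I^-}=0$.

The surplus never decreases, so the total yield is at least $n$. By the choice of $p'$, we have $19K_{I^-}\le\sigma$. For $p\le i<p'$, this gives
$$\psi(i)\ge|S\cap[i]|+\sigma-K_{I^-}-18K_{I^-}\ge|S\cap[i]|.$$
Formula (8) applied to $S$ now proves (6), so the plan is valid.

For every link except the last, $\sigma<19K_{(p,p']}\le19n$. Such a link raises the integer surplus by at least
$$\lceil K_{(p,p']}/q\rceil\ge\max\{1,\sigma/(19q)\}.$$
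There are therefore $O(q\log M)$ links. Each has total charge at most $2\Xi(J)$. □

## Appendix E

*Proof of Theorem 2.*

**Each statistic needs at most $n$ clients.** A Keep statistic depends only on the latencies in one part. For a Pool module, draw $i$ uniformly from $\{0,\dots,x-1\}$. Draw $i$ clients independently and uniformly from $R$, and let $Q$ consist of the active ones. Then $\Pr(B\cap Q=\emptyset)=\chi_B$. Let $Q'$ be an independent copy.

For active $u$, the statistic $g_t(P,u)$ is the expected weight of the events that $u$ leads in $P$ and that miss $Q$. For active $u$ and $v$, the statistic $h_t(P,u,v)$ is the expected weight of those that also contain $v$ and miss $Q'$. The remaining statistics are zero. These weights lie in $[0,1]$ and are determined by the latencies on $P\cup\{v\}\cup Q\cup Q'$. That set has at most
$$3k-1\le3\lceil n/4\rceil-1\le n$$
clients. A *probe* pads the required set to size $n$ and selects it.

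**Blocks.** Divide time into $N$ blocks of length $\tau=\lfloor T/N\rfloor$, and select $[n]$ in the leftover epochs. Treat each block as one epoch of FedPool with horizon $N$, by collecting its events and dividing their weights by $\tau$. The proof of Theorem 1 applies to these weighted events and to any estimates satisfying (3).

By (5), each block needs at most $N_0=O\big((MN)^{O(L^2)}\big)$ statistics, all specified at its start. Pad their list to length $N_0$. In each epoch, independently with probability $1/N$, probe a uniformly random statistic. Otherwise, select FedPool's cohort for the block.

For each statistic, $NN_0/\tau$ times the sum of its probe values is an unbiased estimate. Put $\xi=1/(M^2N)$. Conditional on earlier blocks, Hoeffding's inequality bounds the probability of an error above $\xi/2$ by $2\exp(-\tau\xi^2/(2N^2N_0^2))$. If
$$\tau\ge2M^4N^4N_0^2\ln(2N^2N_0),\tag{13}$$
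all estimates in all blocks are this accurate with probability at least $1-1/N$. Shifting them by $\pm\xi/2$ and clipping to $[0,1]$ gives (3). Non-probe cohorts are feasible whether or not the estimates are accurate.

The probe randomness is independent of the randomness used to draw and round plans. We may therefore condition on the probes and apply Theorem 1. Probes, estimation failure and leftover epochs add at most $2T/N+N$ to the expected latency. The additive term is
$$O\big((T/N)M^5\log N+N\big).$$

Condition (13) holds for $N=\lfloor T^{2\delta}/(C'_LM)\rfloor$, with a sufficiently small $\delta=\Theta(L^{-2})$ and a sufficiently large constant $C'_L$. If $N\ge2$, the additive term is $O(M^6T^{1-\delta})$. Only probes can exceed the budget, and their expected number is at most $T/N=O(MT^{1-\delta})$. If $N<2$, then $T=O(MT^{1-\delta})$, and always selecting $[n]$ suffices. □
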